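# Robust Contracting for Search with Correlated Projects

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal pays an agent who inspects projects one at a time. She knows the cost and prize distribution of one project, but neither the other projects nor how their prizes are correlated with it. If the known prize is risky, every contract that is robustly optimal under independence now guarantees her nothing. We show that a convex contract is optimal, and we characterize all optimal contracts when the known prize has full support. Equity is optimal at every inspection cost exactly when that prize is "new worse than used in expectation," and debt exactly when it is all-or-nothing. For small costs and an increasing hazard rate, the agent's optimal marginal share is asymptotically the square root of cost times hazard rate. For a risky prize of finite variance, a vanishing amount of correlation selects the capped earnout.

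## 1 Introduction

Ideas pursued by the same innovator tend to be related. A cheap assay on one compound says something about its expensive neighbor, and a weak pilot product says something about the flagship. An investor who does not know an innovator's side projects therefore does not know what he will learn about the project she has vetted. How should she pay him?

Durandard, Vaidya, and Xu (2025), henceforth DVX, solve this problem when nothing is learned across projects. Their agent searches among independent boxes, as in Weitzman (1979). Their principal knows one box and maximizes her worst-case payoff over the others. The optimal contracts resemble debt, and they give her the entire surplus of the known project. Under such a contract, an unknown project can displace the known one only by producing a large prize.

We keep their model, with one known project and a deterministic wage for the presented prize, and drop independence. An unknown project can now displace the known one merely by delivering bad news about it. An agent who is left no rent abandons the known project after the slightest such news. Consequently, if the known prize is risky, each of DVX's optimal contracts guarantees zero (Proposition 1).

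Theorem 1 identifies what replaces them. Among all contracts, monotone or not, a *convex* contract is optimal. Its guarantee has a simple description: for each realization of the known prize, find the prize that would pay the agent one inspection cost less, and credit the principal with her share of that smaller prize. When the known prize has full support, the theorem characterizes every optimal contract. For any distribution, every optimal contract pays a positive wage at almost every positive realization of the known prize.

Theorem 2 bounds the optimal guarantee at every cost $c$ and shows that the bound is tight as $c\to0$. With an increasing hazard rate, the agent's marginal share at $y$ is asymptotically $\sqrt{c\,f(y)/(1-F(y))}$, where $F$ is the known distribution and $f$ its density. The two classical contracts are special cases (Proposition 3). Equity is optimal at every cost if and only if the expected excess of the prize over any threshold it reaches is at least its mean. Debt is optimal at every cost if and only if the prize is all-or-nothing.

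Section 4 bounds the correlation by a small $\varepsilon$. For a risky prize of finite variance, the principal's loss is of order $\varepsilon^{2/3}$, and we find the constant. Asymptotically optimal wages converge to one member of DVX's family, the capped earnout. DVX find no obvious way to select within that family in their baseline model, and obtain capped earnouts by adding risk aversion. Here both parties are risk-neutral.

**Related Literature.** The closest papers are DVX and Carroll (2015), who shows that equity is robustly optimal when the agent takes a single action; see also Walton and Carroll (2022). In our model the best equity contract earns exactly Carroll's guarantee, but it can be beaten. Antic (2021) obtains mixtures of debt and equity from a different source, a lower bound on unknown static technologies.

Hoefer, Schecker, and Schewior (2025) and Ezra, Feldman, and Schlesinger (2024) study contracts for search when the principal knows all the boxes. The latter allow correlation and, building on Chawla et al. (2020), show that optimal contracts are then NP-hard to approximate within any constant. Our worst-case analysis never has to solve the agent's general search problem.

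Ambiguity about correlation given marginals appears in Carroll (2017). Adversarial information appears in Roesler and Szentes (2017) and Du (2018). Our adversary pools states like the sender of Kamenica and Gentzkow (2011), and our use of dual prices is in the spirit of Dworczak and Martini (2019). The step specific to this problem is Lemma 2, which turns the dual prices of an arbitrary contract into a convex contract that does at least as well.

## 2 Model

The principal (she) knows a project $a_0$ with prize $Y\sim F$ on $\mathbb R_+$, finite mean $\mu$, and cost $c\in(0,\mu)$. Its surplus is $s_0=\mu-c$. We call $Y$ *risky* if it is not almost surely constant.

A *technology* $\mathcal A$ consists of $a_0$, finitely many other projects with nonnegative costs, and a joint law of integrable nonnegative prizes $(Y,Y_1,\dots,Y_n)$ whose first marginal is $F$. The agent (he) knows $\mathcal A$. A *contract* is a Borel function $w:\mathbb R_+\to\mathbb R_+$. We require at most linear growth, so that expectations are finite. Events unfold as follows.

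1. The principal offers $w$.
2. The agent inspects projects sequentially and pays their costs. Each decision is a function of all prizes seen so far. He then presents a prize $Z$, which is zero or the prize of an inspected project.
3. The agent receives $w(Z)$ and the principal receives $Z-w(Z)$.

Let $V(w\mid\mathcal A)$ be the supremum of the principal's expected payoff over the agent's optimal strategies. The guarantee of $w$ and the optimal guarantee are
$$V(w)=\inf_{\mathcal A}V(w\mid\mathcal A),\qquad V^*=\sup_w V(w).$$
A contract is *optimal* if $V(w)=V^*$. *Equity* means $w(y)=\alpha y$, and *debt* means $w(y)=(y-z)^+$ with $z\ge0$.

When only independent prizes are allowed, DVX (Proposition 1 and Theorem 1) show that the optimal guarantee is $s_0$. It is attained exactly by the contracts satisfying
$$w(y)\le (y-s_0)^+\ \text{ for all } y,\qquad \mathbb E\,w(Y)=c. \tag{1}$$

## 3 Optimal Contracts

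### 3.1 Agent's Response to a Contract

Weitzman's index rule fails under correlation. Two facts take its place.

**Lemma 1.** *Fix a contract $w$.*

*(a) For every technology, there is an optimal strategy whose terminal history $H$ and presented prize $Z$ satisfy $\mathbb E[w(Y)\mid H]-c<w(Z)$ almost surely.*

*(b) Let $\mathcal A$ consist of $a_0$ and one free project with prize $Z$. If $\mathbb E[(w(Y)-w(Z))^+\mid Z]<c$ almost surely, then $V(w\mid\mathcal A)\le\mathbb E[Z-w(Z)]$.*

*Proof.* (a) By backward induction, choose an optimal strategy that stops only when stopping is strictly better than every remaining inspection. If $a_0$ was inspected, then $w(Z)\ge w(Y)$. If it was not, then inspecting it and presenting $Y$ is strictly worse than stopping.

(b) Showing the agent $Z$ at the outset does not change his value, so his optimal strategies remain optimal when it is shown. Given $Z$, inspecting $a_0$ is strictly worse than skipping it. Every optimal strategy therefore skips $a_0$ almost surely. It presents $Z$, or presents zero when $w(0)\ge w(Z)$. Either way the principal gets at most $Z-w(Z)$. ∎

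### 3.2 Characterization of Optimal Contracts

We first show that the contracts designed for independent projects fail.

**Proposition 1.** *If $Y$ is risky, every contract satisfying (1) has $V(w)=0$.*

*Proof.* Since $w(y)\le y$, we have $V(w)\ge0$. If $w(Y)=c$ almost surely, then (1) gives $Y\ge\mu$ almost surely, so $Y$ is not risky. Hence $\Pr(w(Y)>c)>0$.

Toss an independent coin with success probability $\eta\in(0,1)$. Set $Z=Y$ if the coin succeeds and $w(Y)>c$, and set $Z=0$ otherwise. Then $\mathbb E[w(Y)\mid Z=0]<c$, and $Y=Z$ whenever $Z>0$. Lemma 1(b) gives $V(w)\le\eta\mu$. Let $\eta\to0$. ∎

To describe the contracts that work, let $\mathcal C$ be the set of convex, nondecreasing, 1-Lipschitz functions $v:\mathbb R\to\mathbb R$ with $v(0)=0$. The restriction of $v$ to $\mathbb R_+$ is a contract. Its values at negative arguments serve to account for the harm done when bad realizations are pooled with good ones. Define
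$$x_v(t)=\sup\{x:v(x)\le t\},\qquad p_v(t)=x_v(t)-t,$$
with $\sup\emptyset=-\infty$. Thus $p_v(t)$ is the principal's payoff at the largest prize that pays the wage $t$.

If $v\not\equiv0$, then $x_v<\infty$, and $v(x_v(t))=t$ whenever $x_v(t)$ is finite. Moreover, $p_v$ is concave and nondecreasing, and $p_v(v(y)-c)\le y-v(y)$. For $v\in\mathcal C$, put
$$J(v)=\mathbb E\big[p_v(v(Y)-c)\big]\in[-\infty,\mu].$$
For $v(x)=\alpha x$ with $\alpha=\sqrt{c/\mu}$, this equals $(1-\alpha)(\mu-c/\alpha)=(\sqrt\mu-\sqrt c)^2>0$.

**Proposition 2.** *If $v\in\mathcal C$, $v\not\equiv0$, and a contract $w$ satisfies $w\le v$ on $\mathbb R_+$, then $V(w)\ge\mathbb E[p_v(w(Y)-c)]$. In particular, $V(v)\ge J(v)$.*

*Proof.* We may assume that the right side is finite. Fix a technology and the strategy of Lemma 1(a), and let $m=\mathbb E[w(Y)\mid H]-c$. Jensen's inequality gives
$$\mathbb E[p_v(w(Y)-c)\mid H]\le p_v(m),$$
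so $x=x_v(m)$ is finite almost surely. Since $v(x)=m<w(Z)\le v(Z)$, we have $x<Z$. The Lipschitz bound gives $Z-x\ge v(Z)-m\ge w(Z)-m$. Hence $p_v(m)\le Z-w(Z)$. Take expectations. ∎

The main theorem says that the best of these lower bounds cannot be improved. To state it, suppose $J(v)>0$, and let $\bar z$ be the point from which $v$ has slope one. Define the *cap* $\bar w_v=c+v(\bar z)$, with $\bar w_v=\infty$ if the slope never reaches one. We have $\bar z>0$, since otherwise $p_v\le0$. Hence $\bar w_v\ge c$. Where it is finite, $t\mapsto p_v(t-c)$ increases strictly up to $\bar w_v$ and is constant from there on.

**Theorem 1.** *The optimal guarantee is*
$$V^*=\max_{v\in\mathcal C}J(v),$$
*and every maximizer is an optimal contract. More generally, $w$ is optimal if it satisfies the following conditions for some maximizer $v$.*

1. ***Convex Ceiling (CC):*** $w(y)\le v(y)$ *for all* $y\ge0$.
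2. ***Payment up to the Cap (PC):*** $w(Y)\ge\min\{v(Y),\bar w_v\}$ *almost surely.*

*Conversely, for every optimal $w$ there is a maximizer $v$ for which PC holds and CC holds $F$-almost everywhere. If $F$ has support $\mathbb R_+$, then CC holds everywhere, so the two conditions characterize the optimal contracts.*

*Proof.* See Appendix A.1. ∎

Convexity arises because an intermediate prize in hand can stop the agent from inspecting a lottery over high and low prizes. The principal's claim at the intermediate wage must then cover what she was counting on from that lottery. This pushes her payoff to be concave in the wage, and so the wage to be convex in the prize. The proof also shows that the adversary can hold any contract to $V^*$, up to an arbitrarily small error, with a single free project.

On $\mathbb R_+$, each maximizer has the form
$$v(y)=\alpha y+\int_{(0,\infty)}(y-z)^+\,m(dz),\qquad \alpha=v'_+(0),$$
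for a nonnegative measure $m$. It is an equity stake plus a portfolio of call options.

**Corollary 1.** *Every optimal contract satisfies $w(Y)>0$ almost surely on $\{Y>0\}$. If $\Pr(Y<c)>0$, every maximizer has a positive equity stake $\alpha$.*

*Proof.* If $\alpha=0$, then $v\ge0$ on $\mathbb R$, so $p_v(t)=-\infty$ for $t<0$. Finiteness of $J(v)$ then forces $Y\ge v(Y)\ge c$ almost surely. If $\alpha>0$, then $v>0$ on $(0,\infty)$. In both cases the first claim follows from PC. ∎

### 3.3 Value and Shape of Optimal Contracts

The cost of correlation is governed by one statistic of $F$. For $\beta>0$ and $z\in[0,\infty]$, let
$$T(\beta,z)=\mathbb E(Y-z)^++\frac{\Pr(Y<z)}{\beta^2},\qquad K=\frac12\int_0^\infty\min_z T(\beta,z)\,d\beta .$$
The minimum exists by lower semicontinuity. It describes the choice of a strike price: a higher strike makes an option cheaper, but leaves more realizations with weak incentives.

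The choices $z=0$ and $z=\infty$ bound the integrand by $\min\{\mu,\beta^{-2}\}$, so $K\le\sqrt\mu$. Also, $T(\beta,z)=0$ only if $Y=z$ almost surely, so $K>0$ when $Y$ is risky.

**Theorem 2.** *Fix $F$.*

*(a) For every $c\in(0,\mu)$, $\ (\sqrt\mu-\sqrt c)^2\le V^*\le\mu-2K\sqrt c+c$.*

*(b) As $c\to0$, $\ V^*=\mu-2K\sqrt c+o(\sqrt c)$.*

*(c) Suppose $F$ has a density $f$ that is positive exactly on $(0,b)$, where $b\le\infty$, and that its hazard rate $\rho=f/(1-F)$ is nondecreasing there. Then $K=\int_0^b\sqrt{f(1-F)}$, and any maximizers $v_c$ satisfy*
$$\int_0^b\Big|\frac{v_c'(y)}{\sqrt c}-\sqrt{\rho(y)}\Big|\,(1-F(y))\,dy\to0\qquad\text{as }c\to0 .$$

*Proof.* See Appendix A.2. ∎

Under independence the principal gives up only $c$. Under unknown correlation, with a risky prize, she gives up an amount of order $\sqrt c$. For example, if $Y$ is uniform on $[0,1]$, then $V^*=\frac12-\frac43\sqrt c+o(\sqrt c)$, and $v_c(y)/\sqrt c\to2(1-\sqrt{1-y})$ for $0\le y<1$.

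**When is equity or debt enough?** The distribution $F$ is *new worse than used in expectation* (NWUE; Barlow and Proschan, 1975) if
$$\mathbb E(Y-z)^+\ge\mu\Pr(Y\ge z)\quad\text{for all }z\ge0 .$$
Examples include exponential distributions and their mixtures.

**Proposition 3.** *(a) The best guarantee from equity is $(\sqrt\mu-\sqrt c)^2$. If $F$ is NWUE, then for every $c\in(0,\mu)$ the contract $\sqrt{c/\mu}\,y$ is optimal, and every optimal contract equals it $F$-almost everywhere. Otherwise, no equity contract is optimal for sufficiently small $c$.*

*(b) If $F$ is concentrated on $\{0,b\}$ for some $b$, a debt contract is optimal for every $c\in(0,\mu)$. Otherwise, no debt contract is optimal for sufficiently small $c$.*

*Proof.* See Appendix A.3. ∎

For NWUE prizes, both the contract and the guarantee are those of Carroll's one-shot model. Correlation then removes the whole benefit that the principal draws from the agent's ability to search.

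### 3.4 Discussion of Assumptions

**Information.** Our agent learns only from prizes. Nothing above changes if projects also produce payoff-irrelevant signals. Lemma 1(a) still holds, and the adversary keeps all the technologies used in our upper bounds.

**Contracting space.** We optimize over deterministic contracts on the presented prize. DVX show that menus and randomization cannot help, but their argument relies on full surplus extraction. We make no claim about those instruments.

**Closed forms.** Theorem 1 is exact for all $F$ and $c$. We do not solve its maximization in closed form in general.

## 4 Extension: Weakly Correlated Projects

A principal may believe that projects are nearly independent. Call a technology *$\varepsilon$-dependent* if
$$\big|\operatorname{Cov}(A,B)\big|\le\varepsilon\,\operatorname{sd}(A)\operatorname{sd}(B)$$
for every square-integrable function $A$ of $Y$ and $B$ of $(Y_1,\dots,Y_n)$. This bounds the maximal correlation (Rényi, 1959) between the known prize and the unknown ones. Let $V_\varepsilon(w)$ be the guarantee over these technologies.

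Define the capped earnout
$$w^{\rm cap}(y)=\min\{(y-s_0)^+,C\},$$
where $C\in(0,\infty]$ solves $\mathbb E\,w^{\rm cap}(Y)=c$. Such a $C$ exists because $\mathbb E(Y-s_0)^+\ge c$. This contract satisfies (1). Let $\sigma^2=\operatorname{Var}w^{\rm cap}(Y)$. By the first step in the proof of Proposition 1, $\sigma^2>0$ when $Y$ is risky.

**Theorem 3.** *Fix $c$, and suppose $Y$ is risky and has finite variance. As $\varepsilon\to0$,*
$$\sup_wV_\varepsilon(w)=s_0-3\Big(\frac{s_0\sigma^2}{4}\Big)^{1/3}\varepsilon^{2/3}+o(\varepsilon^{2/3}).$$
*Contracts of the form $\min\{(y-z)^+,C'\}$, with $C'\le\infty$, attain this expansion. Every family $w_\varepsilon$ that attains it satisfies $\mathbb E\big(w_\varepsilon(Y)-w^{\rm cap}(Y)\big)^2\to0$.*

*Proof.* See Appendix A.4. ∎

A small rent $U$ protects the principal against mild bad news. News bad enough to stop the agent can then arrive with probability about $\varepsilon^2\operatorname{Var}w(Y)/U^2$, and it costs her about $s_0$. She therefore wants the least variable wage satisfying (1), which is the capped earnout. This last step is the smoothing argument behind DVX's Proposition 4. There it insures a risk-averse agent. Here it makes a risk-neutral agent's decision insensitive to news.

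## Appendix A: Proofs Omitted from Main Text

### A.1 Proof of Theorem 1

For a probability vector $\nu$ and a vector $h$, write $\nu(h)=\sum_i\nu_ih_i$.

**Lemma 2.** *Let $k>0$, and let $(y_i,t_i,h_i)_{i\in I}$ be a finite nonempty family of real triples. Suppose that for every probability vector $\nu$ on $I$:*

*(i) $\nu(t)\le k$ implies $\nu(h)\le0$;*

*(ii) for each $j\in I$, $\nu((t-t_j)^+)\le k$ implies $\nu(h)\le y_j-t_j$.*

*Then some $v\in\mathcal C$ satisfies*
$$v(h_i+t_i-k)\le\min\{t_i,v(y_i)\}-k\qquad\text{for all }i\in I. \tag{2}$$

*Proof.* Define
$$u(x)=\min_\nu\max\{\nu(t)-k,\ x-\nu(h)\}.$$
This function is nondecreasing and 1-Lipschitz. It is convex because the maximum is jointly convex in $(x,\nu)$. By (i), $u(0)\ge0$. Subtracting a nonnegative constant preserves (2), so it suffices to prove (2) for $u$ and take $v=u-u(0)$.

Fix $i$ and put $x_i=h_i+t_i-k$. The point mass $\delta_i$ gives $u(x_i)\le t_i-k$. It remains to show that $u(x_i)\le s-k$ when $s:=u(y_i)<t_i$.

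Choose $\nu$ attaining $u(y_i)$. Then
$$\nu(t)\le s+k,\qquad \nu(h)\ge y_i-s>y_i-t_i .$$
By (ii), $\nu((t-t_i)^+)>k$. Let $\nu^+$ be $\nu$ conditioned on $\{l:t_l>t_i\}$, and put $\theta=k/(\nu^+(t)-t_i)$. Then $\theta$ is strictly smaller than the $\nu$-mass of that set. Hence $\theta\in(0,1)$ and
$$\nu=\theta\nu^++(1-\theta)\nu'$$
for some probability vector $\nu'$.

The mixture $\theta\nu^++(1-\theta)\delta_i$ gives $(t-t_i)^+$ mean exactly $k$. By (ii),
$$\theta\nu^+(h)+(1-\theta)h_i\le y_i-t_i .$$
Subtracting this from $\nu(h)\ge y_i-s$ gives $(1-\theta)(\nu'(h)-h_i)\ge t_i-s>0$. Therefore $\nu'(h)\ge h_i+t_i-s$.

Next, $\theta\nu^+(t)=k+\theta t_i$, so $(1-\theta)\nu'(t)\le s-\theta t_i\le(1-\theta)s$. Therefore $\nu'(t)\le s$. Using $\nu'$ in the definition of $u(x_i)$ gives $u(x_i)\le s-k$. ∎

Now fix any contract $w$.

**Step 1: a finite problem for the adversary.** Let $n$ be large, $\eta=1/n$, and $k=c-2\eta>0$. Partition $[0,n]$ into finitely many nonempty Borel cells $B_j$, $j\in L$, on each of which both $y$ and $w(y)$ vary by at most $\eta$. Let $\{0\}$ be one of the cells. Choose $y_j\in B_j$, and put $t_j=w(y_j)$, $f_j=\Pr(Y\in B_j)$, and $I=\{j:f_j>0\}$.

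Consider the linear program
$$\min_{\gamma\ge0}\sum_{i\in I,\,j\in L}\gamma_{ij}(y_j-t_j)$$
subject to
$$\sum_j\gamma_{ij}=f_i\quad(i\in I),\qquad\sum_i\gamma_{ij}\big[(t_i-t_j)^+-k\big]\le0\quad(j\in L).$$
It is feasible, by taking $\gamma_{ii}=f_i$, and bounded. By duality its value is $\sum_if_ih_i$, for some numbers $h_i$ and $\lambda_j\ge0$ such that
$$h_i\le y_j-t_j+\lambda_j\big[(t_i-t_j)^+-k\big]\qquad(i\in I,\ j\in L).$$
Averaging shows that for every probability vector $\nu$ on $I$ and every $j\in L$,
$$\nu((t-t_j)^+)\le k\quad\Longrightarrow\quad\nu(h)\le y_j-t_j. \tag{3}$$
This gives (ii). Applied to the cell $\{0\}$, it also gives (i), because wages are nonnegative. Let $v_n$ be the function supplied by Lemma 2.

Given an optimal $\gamma$, construct a free prize $Z$ as follows. If $Y\in B_i$ with $i\in I$, let $Z=y_j$ with probability $\gamma_{ij}/f_i$. If $Y>n$, let $Z=Y$. Then $\mathbb E[(w(Y)-w(Z))^+\mid Z]\le k+\eta<c$.

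Define $g_n(y)=h_i$ on $B_i$ for $i\in I$, and $g_n(y)=y$ for $y>n$. Lemma 1(b) yields
$$V(w)\le\mathbb E\,g_n(Y). \tag{4}$$
Taking $\nu=\delta_i$ and $j=i$ in (3) shows that $g_n(Y)\le Y+1$.

**Step 2: passage to the limit.** By the Arzelà–Ascoli theorem, restrict to a subsequence along which $v_n\to v\in\mathcal C$ locally uniformly. For $F$-almost every $y$, all the $g_n(y)$ are defined. If $\ell=\limsup_n g_n(y)$ is finite, taking limits in (2) gives
$$v(\ell+w(y)-c)\le\min\{w(y),v(y)\}-c .$$
Thus, whether or not $\ell$ is finite,
$$\limsup_n g_n(y)\le g(y):=p_v\big(\min\{w(y),v(y)\}-c\big)-(w(y)-v(y))^+ .$$
By (4) and the reverse Fatou lemma,
$$V(w)\le\mathbb E\,g(Y)\le J(v). \tag{5}$$

**Step 3: value and sufficiency.** Proposition 2 and (5) give $V^*=\sup_{\mathcal C}J>0$. To see that the supremum is attained, take a maximizing sequence $u_n\to u\in\mathcal C$, converging locally uniformly. Whenever $e_n=p_{u_n}(u_n(y)-c)$ is finite, it satisfies $u_n(e_n+u_n(y)-c)\le u_n(y)-c$. Also $e_n\le y$. As in Step 2, $\limsup e_n\le p_u(u(y)-c)$, and so $J(u)\ge\limsup J(u_n)$.

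If $w$ satisfies CC and PC for a maximizer $v$, then $p_v(w(Y)-c)=p_v(v(Y)-c)$ almost surely. Proposition 2 shows that $w$ is optimal.

**Step 4: necessity.** Let $w$ be optimal, and take $v$ from Step 2. Equality holds throughout (5). So $v$ is a maximizer, and $g(Y)=p_v(v(Y)-c)>-\infty$ almost surely. This forces $w(Y)\le v(Y)$ and $p_v(w(Y)-c)=p_v(v(Y)-c)$ almost surely. Strict monotonicity below the cap gives PC.

Finally, suppose $F$ has support $\mathbb R_+$. Fix $x$ with $t=w(x)>0$, and let $0<\xi<\min\{c,t/2\}$. The set
$$B=\{y\ge0:\ t-2\xi\le v(y)-c\le t-\xi\}$$
is a compact nondegenerate interval, so $\Pr(Y\in B)>0$.

Take $n$ large enough that $B\cup\{x\}\subseteq[0,n]$ and $4\eta\le\xi$. Let $B_j$ contain $x$, and put $\nu_i=\Pr(Y\in B_i\mid Y\in B)$. Because $w(Y)\le v(Y)$ almost surely, $\nu_i>0$ implies $t_i-t_j\le c-\xi+2\eta\le k$. Then (3) gives
$$\mathbb E[g_n(Y)\mid Y\in B]\le x-t+2\eta .$$
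On the other hand, $\mathbb E\,g_n(Y)\ge V^*=\mathbb E\,g(Y)$. Applying the reverse Fatou lemma outside $B$, we obtain
$$\liminf_n\mathbb E[g_n(Y)\mid Y\in B]\ge\mathbb E[g(Y)\mid Y\in B]\ge p_v(t-2\xi).$$
Hence $x_v(t-2\xi)\le x$. This point is finite because $t-2\xi>0$, so $v(x)\ge t-2\xi$. Letting $\xi\to0$ proves CC. ∎

### A.2 Proof of Theorem 2

For convex nondecreasing $\varphi:\mathbb R\to\mathbb R$ with $\varphi(0)=0$, define
$$\Lambda(\varphi)=\mathbb E\Big[\varphi(Y)+\frac1{\varphi'_-(Y)}\Big],$$
where $\varphi'_-$ is the left derivative and $1/0=\infty$.

**Step 1: $\inf\Lambda=2K$.** Put $z_\beta=\inf\{y\ge0:\varphi'_-(y)>\beta\}$. For $y\ge0$,
$$\varphi(y)=\int_0^\infty(y-z_\beta)^+d\beta,\qquad\frac1{\varphi'_-(y)}\ge\int_0^\infty\frac{\mathbf 1\{y<z_\beta\}}{\beta^2}\,d\beta .$$
Consequently,
$$\Lambda(\varphi)\ge\int_0^\infty T(\beta,z_\beta)\,d\beta\ge2K. \tag{6}$$

For the reverse inequality, let $z(\beta)$ be the smallest minimizer of $T(\beta,\cdot)$. For $z'<z$, the difference $T(\beta,z')-T(\beta,z)$ is nondecreasing in $\beta$. Hence $z(\beta)$ is nondecreasing. For $\xi>0$, set
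$$\varphi_\xi(y)=\xi y+\int_0^{1/\xi}\big[(y+\xi^2-z(\beta))^+-(\xi^2-z(\beta))^+\big]\,d\beta .$$
This function is convex, with slopes in $[\xi,\xi+1/\xi]$. For $y\ge0$,
$$\varphi_\xi(y)\le\xi y+\xi+\int_0^\infty(y-z(\beta))^+d\beta .$$
Its left derivative at $y$ is at least $\min\{a(y),1/\xi\}$, where $a(y)$ is the length of the interval $\{\beta>0:z(\beta)\le y\}$. Since $1/a(y)=\int_0^\infty\mathbf 1\{y<z(\beta)\}\beta^{-2}d\beta$, we get
$$\Lambda(\varphi_\xi)\le2K+\xi(\mu+2).$$

**Step 2: parts (a) and (b).** For $v\in\mathcal C$ with finite $J(v)$, put $\Delta(y)=y-x_v(v(y)-c)$. Then
$$J(v)=\mu+c-\mathbb E[v(Y)+\Delta(Y)].$$
Convexity gives $c=v(y)-v(y-\Delta(y))\le v'_-(y)\Delta(y)$. Therefore
$$J(v)\le\mu+c-\sqrt c\,\Lambda(v/\sqrt c). \tag{7}$$
With (6) and Theorem 1, this proves the upper bound in (a). The lower bound is the value of $J$ at the linear function in Section 3.2.

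For fixed $\xi$ and small $c$, the function $v=\sqrt c\,\varphi_\xi$ belongs to $\mathcal C$, and
$$\frac{\Delta(y)}{\sqrt c}=\frac{y-\varphi_\xi^{-1}(\varphi_\xi(y)-\sqrt c)}{\sqrt c}\longrightarrow\frac1{(\varphi_\xi)'_-(y)} .$$
The ratio is at most $1/\xi$. By dominated convergence, $J(v)=\mu-\sqrt c\,\Lambda(\varphi_\xi)+o(\sqrt c)$. Since $\xi$ is arbitrary, (b) follows.

**Step 3: part (c).** When $\Lambda(\varphi)$ is finite,
$$\Lambda(\varphi)=\int_0^b\Big[\varphi'(1-F)+\frac f{\varphi'}\Big]=2\int_0^b\sqrt{f(1-F)}+\int_0^b\frac{(\varphi'-\sqrt\rho)^2}{\varphi'}(1-F). \tag{8}$$
Choose $\varphi'$ to be $\sqrt\rho$ truncated to $[\xi,1/\xi]$, which is nondecreasing. The first expression in (8) is then at most $2\int_0^b\sqrt{f(1-F)}+\xi(\mu+1)$. By Step 1, this identifies $K$.

Let $\varphi_c=v_c/\sqrt c$. By (6), (7), and part (b), $\Lambda(\varphi_c)\to2K$. So the last integral in (8) tends to zero, while $\int_0^b\varphi_c'(1-F)\le\Lambda(\varphi_c)$ stays bounded. The Cauchy–Schwarz inequality gives the stated convergence. ∎

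### A.3 Proof of Proposition 3

**Part (a).** Equity with $\alpha=0$ or $\alpha\ge1$ guarantees at most zero. Let $\alpha\in(0,1)$ and $0<d<\min\{\mu,c/\alpha\}$. Form an event $D$ that contains $\{Y<d\}$ and contains every other realization with probability
$$\frac{\mathbb E(d-Y)^+}{\mathbb E(Y-d)^+}<1 .$$
Then $\mathbb E[(Y-d)\mathbf 1_D]=0$. Set $Z=0$ on $D$ and $Z=Y-d$ off $D$. We have $0\le Z\le Y$ and $\mathbb E[Y-Z\mid Z]=d$. By Lemma 1(b), the guarantee is at most $(1-\alpha)(\mu-d)$. Letting $d$ increase to its upper limit bounds it by
$$(1-\alpha)(\mu-c/\alpha)^+\le(\sqrt\mu-\sqrt c)^2 .$$
Proposition 2 shows that $\alpha=\sqrt{c/\mu}$ attains this bound.

If $F$ is NWUE, then
$$T(\beta,z)\ge\mu\Pr(Y\ge z)+\beta^{-2}\Pr(Y<z)\ge\min\{\mu,\beta^{-2}\}. \tag{9}$$
Thus $K=\sqrt\mu$, the bounds in Theorem 2(a) coincide, and equity is optimal.

For uniqueness, note first that $F$ has unbounded support, since the NWUE inequality would fail just below a finite upper endpoint. Let $v$ be a maximizer and $\varphi=v/\sqrt c$. By (6), (7), and (9), $T(\beta,z_\beta)=\min\{\mu,\beta^{-2}\}$ for almost every $\beta$. Consider such a $\beta$.

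- If $\beta>1/\sqrt\mu$, then (9) forces $\Pr(Y\ge z_\beta)=0$, so $z_\beta=\infty$.
- If $\beta<1/\sqrt\mu$, then (9) forces $\Pr(Y<z_\beta)=0$. Then $T(\beta,z_\beta)=\mu-z_\beta$, so $z_\beta=0$.

Hence $v(y)=\sqrt{c/\mu}\,y$ on $\mathbb R_+$ and $\bar w_v=\infty$. Theorem 1 gives $w(Y)=v(Y)$ almost surely for every optimal $w$.

If the NWUE inequality fails at some $z$, then $T(\beta,z)<\min\{\mu,\beta^{-2}\}$ at $\beta=1/\sqrt\mu$, and by continuity at nearby $\beta$. So $K<\sqrt\mu$. Theorem 2(b) then gives $V^*>(\sqrt\mu-\sqrt c)^2$ for small $c$.

**Part (b).** Suppose $F$ is concentrated on $\{0,b\}$. Take a maximizer $v$, and put $z=b-v(b)\ge0$. The function $\tilde v(x)=\max\{v(x),x-z\}$ belongs to $\mathcal C$ and agrees with $v$ on $(-\infty,b]$. It is therefore also a maximizer. The debt contract $(y-z)^+$ lies below $\tilde v$ on $\mathbb R_+$ and equals it at $0$ and $b$. By Theorem 1, it is optimal.

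For general $F$, apply Lemma 1(b) with $Z=Y\mathbf 1\{Y>z\}$. It shows that debt at level $z$ guarantees at most $z\Pr(Y>z)$. So every debt contract, at every cost, guarantees at most
$$R=\max_{z\ge0}z\Pr(Y\ge z).$$
This maximum exists because the objective is upper semicontinuous and vanishes at infinity. If $R=\mu$, then $Y=z\mathbf 1\{Y\ge z\}$ almost surely for a maximizing $z$. Otherwise $R<\mu$, whereas $V^*\to\mu$ as $c\to0$. ∎

### A.4 Proof of Theorem 3

Write $W^*=w^{\rm cap}(Y)$. We use the identity
$$\min_{U>0}\big(U+A\varepsilon^2/U^2\big)=3(A/4)^{1/3}\varepsilon^{2/3}\qquad(A>0), \tag{10}$$
where the minimum is attained at $U=(2A\varepsilon^2)^{1/3}$.

**Step 1: the lower bound.** For small $\varepsilon$, let $U=(2s_0\sigma^2\varepsilon^2)^{1/3}$ and $z=s_0-U>0$. Choose $C'\ge C$ so that $w(y)=\min\{(y-z)^+,C'\}$ has mean $c+U$. This is possible because the mean is at most $c+U$ at $C'=C$ and at least $c+U$ at $C'=\infty$.

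Put $W=w(Y)$. Then $W^*\le W\le Y$ and $\mathbb E(W-W^*)=U\to0$. By dominated convergence, $W\to W^*$ in $L^2$, so $\operatorname{Var}W\to\sigma^2$.

Fix an $\varepsilon$-dependent technology. Use the strategy of Lemma 1(a), presenting the largest available prize. Let $O$ be the event that $a_0$ is inspected, and let $N$ be the event that it is not inspected and the wage is zero. Both events are determined by $(Y_1,\dots,Y_n)$.

Lemma 1(a) gives $\mathbb E[W\mathbf 1_N]\le c\Pr(N)$. Hence
$$U\Pr(N)\le-\operatorname{Cov}(W,\mathbf 1_N)\le\varepsilon\operatorname{sd}(W)\sqrt{\Pr(N)},$$
so $\Pr(N)\le\varepsilon^2\operatorname{Var}(W)/U^2$.

The function $y-w(y)$ is nonnegative, nondecreasing, and 1-Lipschitz. On $O$ the principal gets at least $Y-W$, whose mean is $z$, and
$$\mathbb E[(Y-W)\mathbf 1_O]\ge z\Pr(O)-\varepsilon\operatorname{sd}(Y).$$
Outside $O\cup N$ the wage is positive, so she gets at least $z$. Therefore
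$$V_\varepsilon(w)\ge s_0-U-\frac{s_0\varepsilon^2\operatorname{Var}W}{U^2}-\varepsilon\operatorname{sd}(Y).$$
By (10), the right side has the expansion claimed in the theorem.

**Step 2: restrictions on nearly optimal contracts.** Consider any family $w=w_\varepsilon$ with $V_\varepsilon(w)\ge s_0-O(\varepsilon^{2/3})$. Put $W=w(Y)$ and $U=\mathbb EW-c$.

When $a_0$ is the only project, the principal's payoff is positive. So the agent is willing to inspect, which implies $U\ge0$. Her payoff is then at most $\mathbb E(Y-W)=s_0-U$. Hence $U\le s_0-V_\varepsilon(w)=O(\varepsilon^{2/3})$.

Let $r\ge0$ solve $\mathbb E(W-r)^+=c$. If $w(x)>r$, then Lemma 1(b) applies to the constant prize $Z=x$. Thus
$$w(x)\le\max\{r,\ x-V_\varepsilon(w)\}\qquad\text{for all }x\ge0 .$$
It follows that $c\le\mathbb E[Y\mathbf 1\{W>r\}]$, and Cauchy–Schwarz gives $\Pr(W>r)\ge c^2/\mathbb EY^2$. Since $U=\mathbb E\min\{W,r\}\ge r\Pr(W>r)$, we have $r\to0$. So for some $\delta\to0$,
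$$0\le W\le(Y-s_0)^++\delta. \tag{11}$$

We claim that $\mathbb E[W^*(W-W^*)]\ge-o(1)$. If $C<\infty$, then (11) gives $W\le W^*+\delta$ on $\{W^*<C\}$, and so
$$\mathbb E[W^*(W-W^*)]=CU+\mathbb E[(C-W^*)(W^*-W)]\ge-C\delta .$$
If $C=\infty$, then $W\le W^*+\delta$ and $\mathbb EW\ge\mathbb EW^*$. So $W\to W^*$ in $L^1$, and in $L^2$ by domination. This proves the claim. Expanding the variance and using $\mathbb EW\to c$ gives
$$\operatorname{Var}W\ge\sigma^2+\mathbb E(W-W^*)^2-o(1). \tag{12}$$

**Step 3: the adversary's signal.** Let $M=\varepsilon^{-1/3}$, and put
$$G=\min\{W,M\}-\mathbb E\min\{W,M\},\qquad\tau^2=\operatorname{Var}G .$$
By (11), $\tau^2=\operatorname{Var}W+o(1)$. This is bounded, and by (12) it is bounded away from zero. Define $\tilde U$, $\theta$, and $q\in(0,1)$ by
$$\tilde U=U+\varepsilon,\qquad\theta=\frac{\tilde U}{\tau^2},\qquad\frac q{1-q}=\frac{\varepsilon^2\tau^2}{\tilde U^2}.$$
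Since $\tilde U\ge\varepsilon$, the number $q$ is bounded away from one. Also $|\theta G|\le\theta M\to0$. For small $\varepsilon$ we can therefore construct an event $D$ with
$$\Pr(D\mid Y)=q(1-\theta G).$$

Add one free project whose prize is $0$ on $D$ and $\varepsilon$ off $D$. This prize is binary, so its maximal correlation with $Y$ is
$$\frac{\operatorname{sd}(\Pr(D\mid Y))}{\sqrt{q(1-q)}}=\theta\tau\sqrt{\frac q{1-q}}=\varepsilon .$$
Both $\min\{W,M\}$ and $(W-M)^+$ are nondecreasing in $W$, so $\operatorname{Cov}(W,G)\ge\tau^2$. Hence
$$\mathbb E[W\mid D]\le c+U-\theta\tau^2<c .$$

As in Lemma 1(b), every optimal strategy skips $a_0$ on $D$, and there the principal gets at most zero. Off $D$, the strategy either always skips $a_0$ or always inspects it. She gets at most $\varepsilon$ in the first case, and at most $Y-W+\varepsilon$ in the second. Since $V_\varepsilon(w)\to s_0$, the second case must be the relevant one. Thus
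$$V_\varepsilon(w)\le\varepsilon+(1-q)(s_0-U)+q\theta\,\mathbb E[(Y-W)G]=s_0+2\varepsilon-\tilde U-q\,(s_0-o(1)).$$
This forces $q\to0$, so $q=(1-o(1))\varepsilon^2\tau^2/\tilde U^2$. By (10) and (12),
$$\frac{s_0-V_\varepsilon(w)}{\varepsilon^{2/3}}\ge3\Big(\frac{s_0}{4}\big[\sigma^2+\mathbb E(W-W^*)^2\big]\Big)^{1/3}-o(1).$$

By Step 1, this inequality applies to every family within $o(\varepsilon^{2/3})$ of the supremum. It gives the matching upper bound, and it shows that any such family has $\mathbb E(W-W^*)^2\to0$. ∎

## References

Antic, N. (2021). Contracting with unknown technologies. Working paper, Northwestern University.

Barlow, R., and F. Proschan (1975). *Statistical Theory of Reliability and Life Testing.* Holt, Rinehart and Winston.

Carroll, G. (2015). Robustness and linear contracts. *American Economic Review* 105, 536–563.

Carroll, G. (2017). Robustness and separation in multidimensional screening. *Econometrica* 85, 453–488.

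Chawla, S., E. Gergatsouli, Y. Teng, C. Tzamos, and R. Zhang (2020). Pandora's box with correlations: Learning and approximation. *FOCS 2020.*

Du, S. (2018). Robust mechanisms under common valuation. *Econometrica* 86, 1569–1588.

Durandard, T., U. Vaidya, and B. Xu (2025). Robust contracting for sequential search. arXiv:2504.17948. Result numbers refer to the revised version.

Dworczak, P., and G. Martini (2019). The simple economics of optimal persuasion. *Journal of Political Economy* 127, 1993–2048.

Ezra, T., M. Feldman, and M. Schlesinger (2024). Contract design for sequential actions. arXiv:2403.09545.

Hoefer, M., C. Schecker, and K. Schewior (2025). Designing exploration contracts. *STACS 2025.*

Kamenica, E., and M. Gentzkow (2011). Bayesian persuasion. *American Economic Review* 101, 2590–2615.

Rényi, A. (1959). On measures of dependence. *Acta Mathematica Academiae Scientiarum Hungaricae* 10, 441–451.

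Roesler, A.-K., and B. Szentes (2017). Buyer-optimal learning and monopoly pricing. *American Economic Review* 107, 2072–2080.

Walton, D., and G. Carroll (2022). A general framework for robust contracting models. *Econometrica* 90, 2129–2159.

Weitzman, M. (1979). Optimal search for the best alternative. *Econometrica* 47, 641–654.
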